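\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cC{{\mathcal C}}
\def\cO{{\mathcal O}}
\def\e{\varepsilon}
\def\ba{{\mathbf a}}
\def\HML{{\rm HML}}
\def\HH{{\rm HH}}
\def\Hom{{\rm Hom}}
\def\Ext{{\rm Ext}}
\def\Mat{{\rm Mat}}
\def\lb{{\rm lb}}
\def\lin{{\rm lin}}
\def\hg{{\rm hom}}

\title{Entropy and archimedean B\"okstedt periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Mac Lane cohomology of a finite field is a divided power algebra on one class of degree two, the first carry in the addition of Witt vectors. This is the cohomological form of B\"okstedt periodicity. We prove its analog at the archimedean place, with the Shannon entropy in the role of the carry. We define the bounded Mac Lane cohomology of a normed semiring by allowing cochains to grow at most linearly in each variable; for rings with the trivial norm this is the usual theory. For $\R$ and for the thermodynamic semiring $\R_{\geq 0}$, with real coefficients, it is the polynomial ring on the entropy class, and likewise for $\C$ with complex coefficients. We show that the ring $W$ of formal power series in the inverse temperature is universal among complete commutative quasi-normed nilpotent thickenings of $\R$ that have a bounded section. For algebras and bimodules of finite length over $W$, bounded Mac Lane cohomology coincides with derived Hochschild cohomology over $W$. For the integers of a number field, the bounded theory adds to the classical one a copy of each archimedean completion in every positive even degree.
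\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A persistent aim of geometry over the ``field with one element'' is to treat the archimedean place of $\Q$ on the same footing as the primes. Evidence that this can be done came from Connes and Consani \cite{CC1}, \cite{Co}, who transposed the addition formula for Teichm\"uller representatives to characteristic one and found the Shannon entropy in its coefficients. Marcolli and Thorngren \cite{MT} developed this into a theory of thermodynamic semirings, in which the axioms of information theory become the axioms of a semiring and the deformation parameter becomes a temperature. They end by proposing to read the analogy backwards, with the coefficients of Witt addition as an information measure in characteristic $p$.

\smallskip

At a prime $p$, Witt addition is the first layer of a much larger structure. Its first carry is a class of degree two in the Mac Lane cohomology of $\F_p$, and the divided powers of this class account for the whole cohomology. This is the cohomological form of B\"okstedt periodicity \cite{Bo}, \cite{Br}, \cite{FLS}, the computation that underlies the use of topological Hochschild homology in $p$-adic Hodge theory \cite{BMS}. These theories do not see the archimedean place. As Connes and Consani observe in the introduction of \cite{CC3}, the passage to ring spectra discards the information carried by norms.

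\smallskip

Our purpose is to show that periodicity holds at the archimedean place once the norm is retained, and that its generator is the Shannon entropy. In \S\ref{prelimSec} we define the {\em bounded Mac Lane cohomology} $\HML_b^*$ by a single growth condition on the usual cochains. No continuity, measurability, symmetry or homogeneity is imposed. The main result is that
\begin{equation}\label{mainEq}
\HML_b^*(\R_{\geq0},\R)=\HML_b^*(\R,\R)=\R[h],\qquad \HML_b^*(\C,\C)=\C[h],
\end{equation}
where $h$ is the entropy class, of degree two. Thus one construction, applied to $\F_p$ with the trivial norm and to $\R$ with its absolute value, gives the same algebraic structure in both cases, generated by the Witt carry in the first and by the entropy in the second.

\smallskip

We begin in \S\ref{wittSec} with the analog of Witt's own theorem. Every complete commutative quasi-normed nilpotent thickening of $\R$ with a bounded section has a unique bounded Teichm\"uller lift, and the ring $W=\R[[\e]]$, where $1+\e$ is the inverse temperature, is universal for these thickenings (Theorem \ref{univThm}).

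\smallskip

In \S\ref{assocSec} we place the associativity axiom of \cite{MT} in a complex, and compute the cohomology of this complex in all degrees and in any number of variables. The answer is concentrated in degrees one and two. In \S\ref{periodSec} we deduce \eqref{mainEq} from this, as a case of the formula
$$\HML_b^*(R,M)\cong\HH^*(A,M)\otimes\R[h],$$
where $A$ is a finite dimensional real algebra, $M$ is a finite dimensional bimodule, and $R$ is a subring spanning $A$ or, when $A=\R$, the nonnegative part of a subring (Theorem \ref{periodThm}).

\smallskip

We then show in \S\ref{baseSec} that $W$ behaves as a base ring at the archimedean place. For an algebra $A$ and a bimodule $M$ of finite length over $W$, with their natural quasi-norms,
$$\HML_b^*(A,M)\cong\HH^*(A/W,M),$$
where the right hand side is derived Hochschild cohomology (Theorem \ref{baseThm}). The left hand side is defined from addition, multiplication and size alone, without reference to any base. In \S\ref{numberSec} we treat rings of integers in number fields, where the finite and infinite places appear together. For instance, for $n\geq1$,
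$$\HML_b^{2n}(\Z,\Z)\cong \Z/n\oplus\R\cong\Big(\prod_p\Z_p/n\Big)\times\R .$$
The last section lists some questions that remain open. In particular, our results concern cohomology only, and we do not construct a spectrum or a circle action.

\smallskip

Much is known in degree two. Entropy appears as a $2$-cocycle in the work of Cathelineau \cite{Ca} and Kontsevich \cite{Ko}, who also noticed its counterpart modulo $p$; see \cite{IK}, \cite{Le} for later developments. The same cocycle gives the twisted sums of Ribe \cite{Ri} and Kalton--Peck \cite{KP}. The ring $W$ with its Teichm\"uller map is also known. It is a quotient of the universal thickening $\R_\infty$ of Connes and Consani \cite{CC2}, and it is the ``real $B_{\rm dR}^+$'' of Clausen and Scholze \cite[Lecture V]{Sch}. The information cohomology of Baudot and Bennequin \cite{BB} is a different theory, in which entropy has degree one. To our knowledge, the bounded theory and its computation in all degrees are new.

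\subsection{The Witt carry and its archimedean analog}

Let $k$ be a finite field of characteristic $p$ and let $\tau:k\to W(k)$ be the Teichm\"uller lift. Apply $\tau$ to matrices entry by entry. Since $\tau$ is not additive, it does not preserve matrix products, and the first obstruction is
\begin{equation}\label{carry}
w(a,b)=\frac{\tau(ab)-\tau(a)\tau(b)}{p}\mod p .
\end{equation}
For $a=(x\ \ y)$ and $b=(1\ \ 1)^t$ this is, up to sign, the first carry in $\tau(x)+\tau(y)$. It is a $2$-cocycle on the category of matrices, and by \cite{FLS} the ring $\HML^*(k,k)$ is a divided power algebra on its class.

\smallskip

The thermodynamic semiring of the Shannon entropy at temperature $T>0$ is $\R_{\geq0}$ with the usual product and the sum $x\oplus_Ty=(x^{1/T}+y^{1/T})^T$. The map $x\mapsto x^{1/T}$ identifies it with the ordinary semiring $\R_{\geq0}$. Setting $1/T=1+\e$ and expanding this map, we obtain a multiplicative lift
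$$\R\longrightarrow W:=\R[[\e]],\qquad x\longmapsto[x]:=x\,e^{\e\log|x|},\qquad[0]:=0.$$
Replacing $\tau$ by $[\,\cdot\,]$ and $p$ by $\e$ in \eqref{carry} gives a real cocycle $h(a,b)$. For nonnegative matrices with $(ab)_{ik}\neq0$,
\begin{equation}\label{hSh}
h(a,b)_{ik}=-(ab)_{ik}\sum_j\pi_j\log\pi_j,\qquad\pi_j=\frac{a_{ij}b_{jk}}{(ab)_{ik}} .
\end{equation}
If $a$ and $b$ are two steps of a Markov chain, this is the entropy of the intermediate state given the endpoints $i$ and $k$, weighted by the transition probability. In characteristic zero a divided power algebra is a polynomial ring, so \eqref{mainEq} is the exact counterpart of the theorem for $k$. Note that the residue field in this dictionary is $\R$, at positive temperature, whereas in \cite{Co}, \cite{MT} it is the tropical semifield at $T=0$.

\section{Preliminary notions}\label{prelimSec}

Semirings and algebras are associative and unital, and bimodules are abelian groups. Real scalars act centrally on bimodules over real algebras. The letter $C$ without indices denotes a constant, which may change from line to line.

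\subsection{Quasi-norms}

A {\em quasi-norm} on a commutative monoid is a nonnegative function $\|\cdot\|$ that vanishes exactly at $0$ and satisfies $\|x+y\|\leq C(\|x\|+\|y\|)$. On a group we also require $\|-x\|=\|x\|$. In a quasi-normed semiring or bimodule, all products satisfy $\|xy\|\leq C\|x\|\|y\|$. The quasi-norm of a matrix is the maximum over its entries.

A map $f$ is {\em bounded} if $\|f(x)\|\leq C\|x\|$, and {\em locally bounded} if it sends bounded sets to bounded sets. When $\|f(x)\|\leq C$ we say that $f$ has {\em bounded range}.

By the Aoki--Rolewicz lemma \cite[Lemma 3.10.1]{BL}, for every quasi-normed group there is $\gamma>0$ such that $\|\cdot\|^\gamma$ is equivalent to a subadditive norm. This defines the topology and the notion of completeness, and gives
\begin{equation}\label{AR}
\Big\|\sum_ix_i\Big\|^\gamma\leq C\sum_i\|x_i\|^\gamma .
\end{equation}

\subsection{Bounded Mac Lane cohomology}

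Let $R$ be a semiring and $M$ a bimodule. An $n$-cochain assigns a matrix $c(a_1,\ldots,a_n)\in\Mat_{m_0\times m_n}(M)$ to every string of matrices $a_i\in\Mat_{m_{i-1}\times m_i}(R)$, of arbitrary sizes $m_i\geq0$. A $0$-cochain is a family $c_m\in\Mat_{m\times m}(M)$. The differential is
\begin{align}\label{deltaEq}
(\delta c)(a_1,\ldots,a_{n+1})={}&a_1c(a_2,\ldots,a_{n+1})+\sum_{i=1}^n(-1)^ic(\ldots,a_ia_{i+1},\ldots)\\
&+(-1)^{n+1}c(a_1,\ldots,a_n)a_{n+1}.\nonumber
\end{align}
Let $C^*(R,M)$ be the complex of cochains that vanish whenever some $a_i$ is zero. For a ring, its cohomology is the Mac Lane cohomology $\HML^*(R,M)$, by \cite{JP}; the normalization at zero does not affect the cohomology \cite{BD}. The corresponding homology theory is topological Hochschild homology \cite{PW}.

\begin{defn}\label{boundedDef}
Let $R$ and $M$ be quasi-normed. A cochain is bounded if
$$\|c(a_1,\ldots,a_n)\|\leq C\,\|a_1\|\cdots\|a_n\|,$$
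with a constant that may depend on the sizes $m_0,\ldots,m_n$. The bounded cochains form a subcomplex $C_b^*(R,M)$ of $C^*(R,M)$, whose cohomology we denote by $\HML_b^*(R,M)$.
\end{defn}

If $R$ and $M$ have the trivial norm, equal to $1$ away from zero, then $C_b^*=C^*$. Whenever the coefficients can be multiplied, matrix multiplication defines a cup product
$$(c\cup c')(a_1,\ldots,a_{n+n'})=c(a_1,\ldots,a_n)\,c'(a_{n+1},\ldots,a_{n+n'}).$$

For a real algebra $A$, let $C^*_\lin(A,M)$ be the Hochschild complex over $\R$, with cohomology $\HH^*(A,M)$. We regard it as a subcomplex of $C^*(A,M)$ by setting
$$\phi(a_1,\ldots,a_n)_{i_0i_n}=\sum_{i_1,\ldots,i_{n-1}}\phi\big((a_1)_{i_0i_1},\ldots,(a_n)_{i_{n-1}i_n}\big).$$

\subsection{Modules of finite length over $W$}\label{WmodSec}

A $W$-module $E$ of finite length is a finite dimensional real vector space with a nilpotent operator $\e$. Choose a Euclidean norm $|\cdot|$ for which $\e$ has operator norm at most $1/2$. For $v\neq0$, the derivative of $\log|[r]v|$ with respect to $\log r$ lies in $[1/2,3/2]$. So there is a unique $r>0$ with $|[r]^{-1}v|=1$, and we set $\|v\|=r$ and $\|0\|=0$. Then
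$$\|[x]v\|=|x|\,\|v\|\qquad(x\in\R),$$
and $|v|$ lies between $\|v\|^{1/2}$ and $\|v\|^{3/2}$. In particular, $\|\cdot\|$ and $|\cdot|$ have the same bounded sets, and they coincide if $\e E=0$.

Throughout the paper we write
$$\rho=[2]=2e^{\e\log2},\qquad W_n=W/\e^nW .$$
The element $\rho$ generates $W_n$ as a real algebra. We call a map {\em homogeneous} if it commutes with $\rho$. A locally bounded map between modules of finite length that is homogeneous in each of $n$ variables satisfies
\begin{equation}\label{scaling}
\|f(v_1,\ldots,v_n)\|\leq C\|v_1\|\cdots\|v_n\| .
\end{equation}
Indeed, it vanishes if some $v_i=0$, because $\rho-1$ is invertible, and otherwise a power of $\rho$ moves each $v_i$ into the shell $1\leq\|v_i\|<2$. The same rescaling shows that $\|\cdot\|$ is a quasi-norm, independent of the choice of $|\cdot|$ up to equivalence. By \eqref{scaling}, every $W$-algebra of finite length is a quasi-normed ring. The same applies to its bimodules of finite length {\em over $W$}, meaning those on which $W$ acts centrally.

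\subsection{The entropy cocycle}

Let $A$ be a finite dimensional real algebra, regarded as a $W$-algebra with $\e=0$. Put $L(x)=x\log\|x\|$ and $L(0)=0$, and apply $L$ to matrices entrywise. Define
\begin{equation}\label{hDef}
h(a,b)=L(ab)-aL(b)-L(a)b .
\end{equation}
For $A=\R$ and nonnegative matrices this is \eqref{hSh}.

\begin{lem}
The cochain $h$ is a bounded cocycle. Its class in $\HML_b^2(A,A)$ does not depend on the norm chosen on $A$.
\end{lem}

\proof
We have $h=-\delta L$, so $\delta h=0$. The identity
\begin{equation}\label{L2}
L(2a)=2L(a)+(2\log2)\,a
\end{equation}
shows that $h$ is homogeneous in each variable. It is continuous, so it is bounded by \eqref{scaling}. A change of norm changes $L$ by a bounded cochain.
\endproof

The cochain $L$ is continuous, but it misses being bounded by a logarithm. This is why the entropy class is invisible both in the algebraic theory and in the theory with continuous cochains.

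\section{The Witt ring of the real numbers}\label{wittSec}

In \cite{CC2} the multiplicative section is part of the data of a thickening of $\R$, and the universal thickening has an infinite dimensional cotangent space. We show here that a quasi-norm produces the section, and cuts the cotangent space down to one dimension.

\begin{defn}
A thickening of $\R$ of order $n$ is a complete quasi-normed commutative ring $E$ with a bounded ring homomorphism $\theta:E\to\R$, such that $J=\ker\theta$ satisfies $J^n=0$ and $\theta$ has a bounded set-theoretic section.
\end{defn}

The ring $W_n$ is an example, with section $x\mapsto[x]$.

\begin{thm}\label{univThm}
Let $E$ be a thickening of $\R$ of order $n$. The following hold.
\begin{enumerate}
\item There is a unique bounded multiplicative section $\tau:\R\to E$ of $\theta$.
\item There is a unique bounded ring homomorphism $W_n\to E$. It sends $[x]$ to $\tau(x)$.
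\item If $E$ has finite length over $W$, its quasi-norm is equivalent to the one defined in \S\ref{WmodSec}.
\end{enumerate}
\end{thm}

\proof
Every element outside $J$ is invertible, so $E$ is a $\Q$-algebra. Inversion and $\log$ on $1+J$, and $\exp$ on $J$, are polynomial maps and are therefore locally bounded. Let $\sigma$ be a bounded section. For $x\neq0$ the elements $\sigma(x)\sigma(1/x)$ lie in a bounded subset of $1+J$, which gives $\|\sigma(x)^{-1}\|\leq C/|x|$.

We first make $E$ into a real algebra. The elements $e_i=\frac12\sigma(2^{1-i})\sigma(2^{-i})^{-1}$ lie in a bounded subset of $1+J$, and in $E$ we have
$$2^{-k}=\sigma(1)^{-1}\sigma(2^{-k})\,e_1\cdots e_k .$$
Since $J^n=0$, the product $\prod_i(1+(e_i-1))$ expands into $O(k^n)$ terms of uniformly bounded quasi-norm. By \eqref{AR} it grows at most polynomially in $k$, so
\begin{equation}\label{decay}
\|2^{-k}\|\leq C\,2^{-k/2}.
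\end{equation}
Applying \eqref{AR} to binary expansions, we see that $\Z[1/2]\to E$ is continuous for the real topology. It extends to a continuous ring homomorphism $\R\to E$, which is a locally bounded section of $\theta$.

(1) For $x\neq0$ put $g(x)=\log(\sigma(x)/x)\in J$. The function
$$g(x)+g(y)-g(xy)=\log\big(\sigma(x)\sigma(y)\sigma(xy)^{-1}\big)$$
has bounded range. We use the argument of Hyers \cite{Hy}. By \eqref{decay}, consecutive terms of the sequence $2^{-k}g(x^{2^k})$ differ by $O(2^{-k/2})$, uniformly in $x$. So the sequence converges to a homomorphism $\ell:\R^\times\to J$, and $\ell-g$ has bounded range.

A homomorphism $\phi:\R^\times\to J$ with bounded range is zero, because $\phi(x)=2^{-k}\phi(x^{2^k})$. Put $t=\ell(2)/\log2$. The homomorphism $\ell(x)-t\log|x|$ kills $-1$ and $2$, and has bounded range on $[1,2]$ because $g$ does. Hence it is zero, and
$$\tau(x):=x\exp(t\log|x|)=\sigma(x)\exp(\ell(x)-g(x)),\qquad\tau(0):=0,$$
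is a bounded multiplicative section. The logarithm of the ratio of two such sections is a homomorphism with bounded range, so $\tau$ is unique.

(2) The real algebra map $f:W_n\to E$ with $f(\e)=t$ sends $[x]$ to $\tau(x)$. A nonzero $v\in W_n$ is $[r]v_0$ with $r=\|v\|$ and $|v_0|=1$. Thus $f(v)=\tau(r)f(v_0)$, and $f$ is bounded. Any bounded ring homomorphism $f':W_n\to E$ is continuous, hence $\R$-linear, and so $\theta f'$ is the residue map. By (1) we have $f'(\rho)=\tau(2)$, whence $f'=f$.

(3) The quasi-norm of $\tau(r)v$ is comparable to $r\|v\|$, since $\tau$ is bounded and $\tau(r)\tau(1/r)=1$. As $E$ is a finite dimensional Hausdorff topological vector space, its quasi-norm is bounded above and away from zero on the Euclidean unit sphere. These two facts give the equivalence.
\endproof

Let ${\rm Ts}_\alpha(x)=(1-x^\alpha-(1-x)^\alpha)/(\alpha-1)$ be the Tsallis entropy, expanded in powers of $\alpha-1$. In every thickening the Teichm\"uller lifts therefore satisfy
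$$\tau(x)+\tau(1-x)=1-t\,{\rm Ts}_{1+t}(x)\qquad(0<x<1).$$
Marcolli and Thorngren ask what corresponds to the Tsallis entropy in characteristic $p$. In the present dictionary it is the complete carry $(1-\tau(x)-\tau(1-x))/p\in W(k)$, while the Shannon entropy corresponds to its first digit.

\section{The associativity equation}\label{assocSec}

Let $E$ and $N$ be $W$-modules of finite length. We call a submonoid $V\subset E$ {\em admissible} if there is a subgroup $G\subset E$ containing a real basis of $E$, such that $V$ is either $G$ or the set of elements of $G$ with nonnegative coordinates in that basis. Let $F^q=F^q(V,N)$ be the space of all locally bounded functions $V^q\to N$, with the bar differential
\begin{align*}
(\partial f)(v_1,\ldots,v_{q+1})={}&f(v_2,\ldots,v_{q+1})+\sum_{i=1}^q(-1)^if(\ldots,v_i+v_{i+1},\ldots)\\
&+(-1)^{q+1}f(v_1,\ldots,v_q).
\end{align*}
For $V=\R_{\geq0}$ and $f(x,y)=(x+y)S(x/(x+y))$, the equation $\partial f=0$ is the associativity axiom of \cite{MT} for the information measure $S$.

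\subsection{Locally bounded cocycles}

The space $\Lambda^q=\Hom_\R(\bigwedge^q_\R E,N)$ of alternating forms consists of cocycles. The following is a variant of the van Est theorem. Since our cochains need not be measurable, we average with an invariant mean, as is customary in bounded cohomology \cite{Jo}.

\begin{lem}\label{vanEst}
Let $V$ be admissible. Every cocycle $f\in F^q$ can be written as $f=\pi f+\partial\eta f$, with a unique $\pi f\in\Lambda^q$ and some $\eta f\in F^{q-1}$. Thus $H^q(F^\bullet)=\Lambda^q$. One can choose $\eta$ so that, if a family of cocycles $f$ is uniformly bounded on each bounded set, then so are the families $\pi f$ and $\eta f$.
\end{lem}

\proof
The case $q=0$ is trivial. Let $\Gamma\subset G$ be the lattice spanned by the basis. The monoid $\Gamma\cap V$ is $\Z^d$ or $\N^d$, and its real homology is $\bigwedge^\bullet E$, by the Koszul resolution. The chain map
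$$[v_1|\cdots|v_q]\longmapsto v_1\wedge\cdots\wedge v_q$$
is surjective on homology, as one sees on antisymmetrized chains, so it is a homotopy equivalence of complexes of vector spaces. Dualizing, we obtain a unique $\pi f\in\Lambda^q$ such that $f'=f-\pi f$ restricts to a coboundary $\partial f_0$ on $\Gamma\cap V$. Moreover, each value of $\pi f$ and of $f_0$ is a fixed finite linear combination of values of $f$.

Now regard $q$-cochains as translation invariant functions of tuples $(x_0,\ldots,x_q)$ in $G$ with $x_i-x_{i-1}\in V$. Then $\partial$ is the alternating sum over omitted entries. Let $\bar x\in\Gamma$ be the coordinatewise integer part of $x$, and put
$$f_1(x_0,\ldots,x_{q-1})=f_0(\bar x_0,\ldots,\bar x_{q-1})+\sum_{i=0}^{q-1}(-1)^if'(\bar x_0,\ldots,\bar x_i,x_i,\ldots,x_{q-1}).$$
All these tuples are allowed, because $x\mapsto\bar x$ is order preserving and $\bar x\leq x$. The second term is the prism homotopy between the identity and $x\mapsto\bar x$, so $\partial f_1=f'$.

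The function $f_1$ need not be invariant under $G$, but it has bounded range on tuples of bounded diameter. Let $\eta f(x_0,\ldots,x_{q-1})$ be the mean of $f_1(x_0+g,\ldots,x_{q-1}+g)$ over $g\in G$, for a fixed invariant mean on the abelian group $G$. Then $\eta f\in F^{q-1}$ and $\partial\eta f=f'$. The bounds on $\pi f$ and $\eta f$ over a bounded set depend only on the bound on $f$ over another bounded set, which proves the last assertion.
\endproof

\subsection{Homogeneous cocycles}

Assume in addition that $\rho V=V$. The operator
$$(\Delta f)(v)=f(\rho v)-\rho f(v),\qquad v\in V^q,$$
commutes with $\partial$. Its kernel $B^q=B^q(V,N)$ consists of the homogeneous locally bounded cochains. It is a Banach space for the norm $\sup_{\|v\|\leq1}|f(v)|$, and $B^0=0$. Comparing multiplication by $2$ on the source and on the target is a device familiar from the Breen--Deligne resolution and from its use in \cite{Sch}.

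\begin{prop}\label{homogProp}
The operator $\Delta$ is surjective on $F^q$, and
$$H^1(B^\bullet)=\ker(\Delta|_{\Lambda^1}),\qquad H^2(B^\bullet)\cong{\rm coker}(\Delta|_{\Lambda^1}),\qquad H^q(B^\bullet)=0\quad(q\neq1,2).$$
If $\e$ acts as zero on $E$ and $N$, both groups are $\Hom_\R(E,N)$. In that case, for any locally bounded $L:E\to E$ satisfying \eqref{L2}, the map $\lambda\mapsto\partial(\lambda\circ L)$ induces $2\log2$ times the isomorphism with $H^2(B^\bullet)$.
\end{prop}

\proof
Write $g\in F^q$ as $g'+g''$, with $g'$ supported in $\|v\|\leq1$ and $g''$ supported in $\|v\|>1$. Put
\begin{equation}\label{rightInv}
f(v)=-\sum_{k\geq0}\rho^{-k-1}g'(\rho^kv)+\sum_{k\geq1}\rho^{k-1}g''(\rho^{-k}v).
\end{equation}
The first sum converges uniformly, since $\rho^{-1}$ has spectral radius $1/2$. The second has a bounded number of nonzero terms on each bounded set. Thus $f\in F^q$, and the sums telescope to give $\Delta f=g$.

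We obtain an exact sequence of complexes $0\to B^\bullet\to F^\bullet\xrightarrow{\Delta}F^\bullet\to0$. On $H^q(F^\bullet)=\Lambda^q$ the operator $\Delta$ is $2^q-2$ plus a nilpotent operator, so it is invertible unless $q=1$. The long exact sequence gives the cohomology of $B^\bullet$. For the last statement, \eqref{L2} says that $\Delta(\lambda\circ L)=(2\log2)\lambda$, which computes the connecting map.
\endproof

This explains the special position of the Shannon entropy among the Tsallis entropies. The $\alpha$-associativity equation of \cite{MT} is the cocycle condition for cochains on $\R_{\geq0}$ that scale with exponent $\alpha$. For $\alpha>0$, the same proof applies to the operator $f(2v)-2^\alpha f(v)$, and shows that its kernel is an acyclic complex unless $\alpha=1$.

\section{The periodicity theorem}\label{periodSec}

Let $A$ be a $W$-algebra of finite length. We consider subsemirings $R\subset A$ of three kinds:
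\begin{itemize}
\item[(a)] $R=A$;
\item[(b)] $\e A=0$, and $R$ is a subring spanning $A$ over $\R$;
\item[(c)] $A=\R$, and $R$ is the set of nonnegative elements of a subring.
\end{itemize}
We give $R$ the induced quasi-norm and put $R'=R[1/2]$. In each case the monoid $V_m=(R')^m\subset A^m$ of column vectors is admissible and satisfies $\rho V_m=V_m$.

\subsection{Coefficient systems}

We need coefficients on which matrices do not act additively.

\begin{defn}
A coefficient system $D$ consists of real Banach spaces $D(m,m')$, for $m,m'\geq0$, each with a continuous nilpotent operator $\e$, together with commuting, associative and unital left and right actions $x\mapsto axb$ of matrices over $R'$ of matching sizes. The actions are $W$-linear in $x$ and satisfy the following conditions.
\begin{enumerate}
\item A bounded set of matrices of fixed size acts on $D(m,m')$ by uniformly bounded operators.
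\item The scalar matrix $\rho1$ acts on either side as $\rho\in W$.
\end{enumerate}
Morphisms are continuous, $W$-linear and compatible with the actions.
\end{defn}

By rescaling, zero matrices act as zero, and the operators $[\|a\|]^{-1}a$, for nonzero $a$ of fixed size, are uniformly bounded. Let $C_b^n(D)$ be the space of $D$-valued cochains on strings of matrices over $R$ that vanish when some $a_i=0$, and for which
$$\big[\,\|a_1\|\cdots\|a_n\|\,\big]^{-1}c(a_1,\ldots,a_n)$$
has bounded range on the remaining strings of each fixed size. The operators $[r]$ with $0\leq r\leq C$ are uniformly bounded, so \eqref{deltaEq} makes $C_b^*(D)$ a complex. We denote its cohomology by $H_b^*(D)$. By the open mapping theorem, $C_b^*$ is an exact functor, so a short exact sequence of systems gives a long exact sequence in cohomology.

A bimodule $M$ of finite length over $W$ defines the system $D_M(m,m')=\Mat_{m\times m'}(M)$, and $H_b^*(D_M)=\HML_b^*(R,M)$.

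\subsection{A four-term exact sequence}\label{fourSec}

Let $N$ be a left $A$-module of finite length. Identify $V_{m'}^q$ with $\Mat_{m'\times q}(R')$, and put
\begin{equation}\label{Bsys}
B^q(m,m')=B^q(V_{m'},N^m),\qquad(afb)(v)=a\,f(bv).
\end{equation}
This is a complex of coefficient systems. Let $Z^q\subset B^q$ be the system of cocycles.

\begin{lem}\label{acyclic}
We have $H_b^n(B^q)=0$ for $n>0$, and $H_b^0(B^q)=N^q$, where a column $x\in N^q$ corresponds to the functions $v\mapsto vx$. Moreover, $H_b^n(Z^2)=0$ for all $n\geq0$.
\end{lem}

\proof
Let $c\in C_b^n(B^q)$ with $n\geq1$. For $k\geq0$ so large that $\rho^kv$ has entries in $R$, put
\begin{equation}\label{kappa}
(\kappa_kc)(a_1,\ldots,a_{n-1})(v)=(-1)^n\rho^{-k}\,c(a_1,\ldots,a_{n-1},\rho^kv)(1_q),
\end{equation}
where $1_q$ is the identity matrix. In $\delta\kappa_kc+\kappa_k\delta c$ all terms cancel except the last term of $\kappa_k\delta c$, which is
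$$\rho^{-k}c(a_1,\ldots,a_n)(\rho^kv)=c(a_1,\ldots,a_n)(v).$$
The right hand side of \eqref{kappa} is $[\|a_1\|\cdots\|a_{n-1}\|\|v\|]$ applied to a vector in a bounded set that does not depend on $k$. Let $\kappa c$ be its Banach limit as $k\to\infty$, taken coordinatewise. Shift invariance makes $\kappa c$ homogeneous in $v$. So $\kappa c\in C_b^{n-1}(B^q)$, and $\delta\kappa+\kappa\delta=1$ in positive degrees. A $0$-cocycle satisfies $c_m(v)=v\,c_q(1_q)$, and any value of $c_q(1_q)\in N^q$ occurs. This proves the first statement.

By Proposition \ref{homogProp}, the sequences
\begin{equation}\label{Zseq}
0\to Z^q\to B^q\to Z^{q+1}\to0\qquad(q\geq2)
\end{equation}
are exact. Hence $H_b^*(Z^2)$ is the cohomology of $N^2\to N^3\to\cdots$. Here $N^\bullet$ is the cosimplicial group of cochains $(v_1,\ldots,v_q)\mapsto\sum_iv_ix_i$. For $q\geq2$, such a cochain that vanishes whenever one $v_i$ is zero is itself zero. So the normalized complex is $N$, placed in degree one. It follows that $N^\bullet$ has cohomology $N$ in degree one only, that $N^1\to N^2$ is zero, and that $0\to N^2\to N^3\to\cdots$ is exact.
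\endproof

Consider the coinduced bimodule
$$\widetilde N=\Hom_\R(A,N),\qquad(a\phi b)(x)=a\,\phi(bx).$$
Then $\Hom_\R(A^{m'},N^m)=\Mat_{m\times m'}(\widetilde N)$, compatibly with the actions \eqref{Bsys}, and $\Delta$ acts on the entries by $\phi\mapsto\phi\rho-\rho\phi$. Let $N'$ and $N''$ be the kernel and cokernel of this operator on $\widetilde N$. They are bimodules over $W$, since $\rho$ acts centrally on them. As $\Delta$ commutes with the actions, Proposition \ref{homogProp} gives an exact sequence of coefficient systems
\begin{equation}\label{four}
0\to D_{N'}\to B^1\xrightarrow{\ \partial\ }Z^2\to D_{N''}\to0 .
\end{equation}
The image $Y=\partial B^1$ is closed, because it is the range of a continuous operator and has finite codimension in $Z^2$. So \eqref{four} splits into two short exact sequences of coefficient systems.

\subsection{Multiplication by the entropy}

Suppose now that $\e A=0$. Then $N'=N''=\widetilde N$, so the two ends of \eqref{four} coincide. This is the source of the periodicity.

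\begin{prop}\label{gysin}
If $\e A=0$, then $\HML_b^0(R,\widetilde N)=N$ and $\HML_b^1(R,\widetilde N)=0$, and
$$\cup\,h:\HML_b^n(R,\widetilde N)\longrightarrow\HML_b^{n+2}(R,\widetilde N)$$
is an isomorphism for every $n\geq0$.
\end{prop}

\proof
Write $D=D_{\widetilde N}$, and normalize $Z^2\to D$ so that it sends $\partial(\lambda\circ L)$ to $\lambda$. By Lemma \ref{acyclic}, the sequence $0\to Y\to Z^2\to D\to0$ gives $H_b^0(Y)=0$ and $H_b^n(D)\cong H_b^{n+1}(Y)$. The sequence $0\to D\to B^1\to Y\to0$ then gives $H_b^0(D)=N$, $H_b^1(D)=0$ and $H_b^{n+1}(Y)\cong H_b^{n+2}(D)$. It remains to compute the composite of the two connecting maps.

Let $c\in C_b^n(D)$ be a cocycle and write $\ba=(a_1,\ldots,a_n)$. We view each $c(\ba)$ as a linear map on column vectors. Then
$$c_1(\ba)=\partial\big(c(\ba)\circ L\big)$$
is a lift of $c$ to $C_b^n(Z^2)$. Since $\delta c=0$, the element $(\delta c_1)(\ba,b)$ is obtained by applying $\partial$ to the function
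$$v\longmapsto(-1)^{n+1}c(\ba)\big(L(bv)-bL(v)\big).$$
The function $v\mapsto L(b)v$ is additive, so it is killed by $\partial$. Therefore $\delta c_1=\partial c_2$, where
$$c_2(\ba,b)(v)=(-1)^{n+1}c(\ba)\big(h(b,v)\big),$$
and $c_2\in C_b^{n+1}(B^1)$ because $h$ is bounded and homogeneous. By the Leibniz rule and the identity $\delta h=0$,
\begin{align*}
(\delta c_2)(\ba,b,b')(v)&=-c(\ba)\big(b\,h(b',v)-h(bb',v)+h(b,b'v)\big)\\
&=-c(\ba)\big(h(b,b')\,v\big).
\end{align*}
Thus the composite sends $c$ to $-c\cup h$.
\endproof

\begin{thm}\label{periodThm}
Let $A$ be a finite dimensional real algebra and $M$ a finite dimensional bimodule. Let $R$ be a subring spanning $A$ or, when $A=\R$, the nonnegative part of a subring. Then $\phi\otimes h^j\mapsto\phi\cup h^j$ is an isomorphism
$$\HH^*(A,M)\otimes\R[h]\ \xrightarrow{\ \sim\ }\ \HML_b^*(R,M).$$
In particular, as graded rings,
$$\HML_b^*(R,\R)=\R[h]\quad\text{for }R=\N,\ \Z,\ \Q,\ \R_{\geq0},\ \R,$$
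and $\HML_b^*(\C,\C)=\C[h]$.
\end{thm}

\proof
The formula defines a chain map $C^*_\lin(A,M)\otimes\R[h]\to C_b^*(R,M)$. Its mapping cone $\cC(M)$ is an exact functor of $M$ and vanishes in degrees below $-1$. For a coinduced bimodule, $\HH^*(A,\widetilde N)=\Ext_A^*(A,N)$ is $N$ in degree zero, represented by the maps $x\mapsto xy$ with $y\in N$. These are the classes found in Lemma \ref{acyclic}, so $\cC(\widetilde N)$ is acyclic by Proposition \ref{gysin}.

Any bimodule $M$ embeds in $\widetilde M$, by sending $y$ to the map $x\mapsto yx$. Hence $H^n\cC(M)\cong H^{n-1}\cC(\widetilde M/M)$. Induction on $n$, for all $M$ at once, shows that $\cC(M)$ is acyclic. The special cases follow because $\R$ and $\C$ are separable over $\R$, so their Hochschild cohomology is concentrated in degree zero.
\endproof

For $R=\R_{\geq0}$ this is a uniqueness theorem of Khinchin type in every degree. Up to bounded coboundaries, a bounded cocycle in an odd number of nonnegative matrices is zero, and a bounded cocycle in $2n$ matrices is a unique multiple of the product of entropies
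$$h(a_1,a_2)\,h(a_3,a_4)\cdots h(a_{2n-1},a_{2n}).$$

\section{The Witt ring as a base}\label{baseSec}

In this section $R=A$ is any $W$-algebra of finite length. By Theorem \ref{univThm}, this includes all finite dimensional thickenings of $\R$. For a bimodule $M$ over $W$, the derived Hochschild cohomology, or Shukla cohomology, is
$$\HH^*(A/W,M)=\Ext^*_{A\otimes^{\mathbf L}_WA^{\rm op}}(A,M).$$

\subsection{Insertion of the scaling element}

For a coefficient system $D$, let $C^*_\lb(D)$ be the complex of all cochains that are locally bounded on strings of each fixed size, with no vanishing condition. Define an operator of degree $-1$ by
$$(\iota c)(a_1,\ldots,a_{n-1})=\sum_{i=0}^{n-1}(-1)^ic(a_1,\ldots,a_i,\rho1,a_{i+1},\ldots,a_{n-1}).$$
We have $\iota^2=0$. Since $\rho$ is central, expanding gives $(\delta\iota+\iota\delta)c=(\rho1)c-c(\rho1)=0$. Let $u$ be a variable of degree two, and give $C^*_\lb(D)[u]$ the differential $\delta+u\iota$. The subcomplex $C^*_\lin(A,M)\subset C^*_\lb(D_M)$ is stable under $\iota$.

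\begin{lem}\label{shukla}
The complex $C^*_\lin(A,M)[u]$ computes $\HH^*(A/W,M)$.
\end{lem}

\proof
This is the standard construction of resolutions over a Koszul algebra, see \cite{AB}. The ring $W$ is the completion of the polynomial ring $\R[\rho]$ at $\rho=2$, so we may form the derived tensor product over $\R[\rho]$. It is then the Koszul algebra $A^e[\xi]$, where $A^e=A\otimes_\R A^{\rm op}$, $\xi^2=0$ and $d\xi=\rho\otimes1-1\otimes\rho$. The bar resolution $P$ of $A$ is a dg module over it, with $\xi$ acting by the signed insertion of $\rho$. A semifree resolution of this module is
$$\bigoplus_{j\geq0}\big(A^e[\xi]\otimes_{A^e}P\big)\,y_j,\qquad\deg y_j=2j,$$
where one adds to the internal differential the operator $\xi\otimes1-1\otimes\xi$ followed by $y_j\mapsto y_{j-1}$. Taking homomorphisms into $M$ gives $C^*_\lin(A,M)[u]$, up to the sign of $u$.
\endproof

\subsection{Locally bounded cochains}

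As in \eqref{Bsys}, matrices act on the spaces $F^q(V_{m'},N^m)$ and on their subspaces $\Lambda^q$. Let $C^n_\lb(F^q)$ consist of the cochains for which $c(a_1,\ldots,a_n)(v)$ is locally bounded in all the variables jointly. The operator $\kappa_0$ of \eqref{kappa} is a contracting homotopy in positive degrees, and requires no homogeneity. Hence
\begin{equation}\label{Facyclic}
H^0C^*_\lb(F^q)=N^q,\qquad H^nC^*_\lb(F^q)=0\quad(n>0).
\end{equation}
The next lemma involves only the real algebra underlying $A$.

\begin{lem}\label{lbLem}
For every finite dimensional bimodule $M$ over the real algebra $A$, the inclusion $C^*_\lin(A,M)\to C^*_\lb(D_M)$ is a quasi-isomorphism.
\end{lem}

\proof
Both sides are exact in $M$. As in the proof of Theorem \ref{periodThm}, it suffices to treat $M=\widetilde N$, for which $D_M=\Lambda^1$. Consider the double complex $C^n_\lb(F^q)$. By \eqref{Facyclic}, its total cohomology is that of $N^\bullet$, namely $N$ in degree one.

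The subspaces $C^n_\lb(\Lambda^q)$ form a double subcomplex on which $\partial=0$. For each $n$ its inclusion is a quasi-isomorphism with respect to $\partial$, by the statement about families in Lemma \ref{vanEst}. So $H^nC^*_\lb(\Lambda^1)$ is a direct summand of the total cohomology in degree $n+1$, and it vanishes for $n>0$. In degree zero it lies between $\HH^0(A,\widetilde N)=N$ and $H^0C^*_\lb(F^1)=N$.
\endproof

\subsection{The comparison}

\begin{thm}\label{baseThm}
Let $A$ be a $W$-algebra of finite length and $M$ a bimodule of finite length over $W$, with the quasi-norms of \S\ref{WmodSec}. There is an isomorphism of graded vector spaces, natural in $A$ and $M$,
$$\HML_b^*(A,M)\cong\HH^*(A/W,M).$$
\end{thm}

\proof
Let $C^*_\hg(D)\subset C^*_\lb(D)$ be the subcomplex of cochains that are homogeneous in each variable and vanish when some variable is an identity matrix. These cochains are bounded, by rescaling, and they are killed by $\iota$. We therefore have natural chain maps
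\begin{equation}\label{zigzag}
C_b^*(D_M)\longleftarrow C^*_\hg(D_M)\longrightarrow C^*_\lb(D_M)[u]\longleftarrow C^*_\lin(A,M)[u].
\end{equation}
The filtration by powers of $u$ is finite in each degree, so the third map is a quasi-isomorphism by Lemma \ref{lbLem}. By Lemma \ref{shukla}, it remains to treat the first two maps.

These maps are defined for every coefficient system $D$. The three functors involved are exact, by the open mapping theorem. For $C^n_\hg$, note that a cochain of fixed sizes is the same as a function with bounded range on the strings with $1\leq\|a_i\|<2$ and no $a_i$ in $\rho^\Z1$. Let $\cC(D)$ be the mapping cone of either map.

\smallskip

We first show that $\cC(B^q)$ is acyclic. The homotopy $\kappa_0$ preserves $C^*_\hg(B^q)$, so this complex has cohomology $N^q$ in degree zero only. By Lemma \ref{acyclic}, this settles the first map. For the second, formula \eqref{rightInv} preserves joint local boundedness, so there is an exact sequence
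$$0\to C^*_\lb(B^q)\to C^*_\lb(F^q)\xrightarrow{\ \Delta\ }C^*_\lb(F^q)\to0 .$$
The operator $\Delta$ vanishes on $N^q$. By \eqref{Facyclic}, the cohomology of $C^*_\lb(B^q)$ is then $N^q$ in degrees zero and one, and vanishes elsewhere. The class of degree one corresponding to $x\in N^q$ is that of $\delta y$, where $\Delta y=x$, and
$$\iota\delta y=(\rho1)y-y(\rho1)=-\Delta y=-x .$$
So $\iota:H^1\to H^0$ is an isomorphism. In the spectral sequence of the filtration by powers of $u$, the first differential cancels $H^1u^j$ against $H^0u^{j+1}$ for all $j\geq0$. Only $N^q$ in degree zero survives, as required.

\smallskip

The sequences \eqref{Zseq} now give $H^n\cC(Z^q)\cong H^{n-1}\cC(Z^{q+1})$ for $q\geq2$. The cones vanish in degrees below $-1$, so $\cC(Z^2)$ is acyclic. By \eqref{four},
$$H^n\cC(D_{N'})\cong H^{n-2}\cC(D_{N''}).$$
Take $N=M$. Since $W$ acts centrally on $M$, the embedding $M\to\widetilde N$ has image in $N'$. We obtain an exact sequence
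$$H^{n-1}\cC(D_{N'/M})\longrightarrow H^n\cC(D_M)\longrightarrow H^{n-2}\cC(D_{N''}).$$
Both $N'/M$ and $N''$ are bimodules of finite length over $W$. Induction on $n$, for all $M$ at once, shows that $\cC(D_M)$ is acyclic.
\endproof

The entropy class vanishes when it is pulled back to $W_2$, and the same happens at every stage of the tower of the $W_k$. In this sense $W$ is formally \'etale in all degrees.

\begin{cor}
For $k\geq1$, the space $\HML_b^n(W_k,\R)$ is one-dimensional for even $n\geq0$ and zero for odd $n$. Pullback along $W_{k+1}\to W_k$ is zero in positive degrees. Hence $\varinjlim_k\HML_b^*(W_k,\R)$ is $\R$, concentrated in degree zero.
\end{cor}

\proof
A flat model of $W_k$ over $W$ is the exterior algebra $W[\zeta]$, with $\zeta$ of homological degree one and $d\zeta=\e^k$. Thus $\HH^*(W_k/W,\R)=\Ext^*_{\R[\zeta]}(\R,\R)$, which is polynomial on a class of degree two. The projection $W_{k+1}\to W_k$ lifts to $\zeta\mapsto\e\zeta$, and this becomes $\zeta\mapsto0$ after tensoring with $\R$.
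\endproof

\section{Number rings}\label{numberSec}

Let $\K$ be a number field with ring of integers $\cO$. Give $\cO$ the norm induced by its embedding in $\K_\R=\K\otimes_\Q\R=\prod_{v|\infty}\K_v$. With integral coefficients, the bounded theory contains both the classical cohomology and the entropy classes.

\begin{thm}\label{numberThm}
For $n\geq1$, the natural map
$$\HML_b^n(\cO,\cO)\longrightarrow\HML^n(\cO,\cO)\oplus\HML_b^n(\cO,\K_\R)$$
is an isomorphism. The second summand is $\prod_{v|\infty}\K_v\,h^{n/2}$ for even $n$, and zero for odd $n$.
\end{thm}

\proof
The last sentence is Theorem \ref{periodThm} for the separable algebra $\K_\R$. Consider the sequence
$$0\to C_b^*(\cO,\cO)\to C^*(\cO,\cO)\oplus C_b^*(\cO,\K_\R)\to C^*(\cO,\K_\R)\to0,$$
where the last map is the difference. To see that it is surjective, round each entry of a $\K_\R$-valued cochain to a nearest point of the lattice $\cO$. The error has bounded range and vanishes on strings containing a zero matrix. The norms of nonzero matrices over $\cO$ are bounded below, so the error is a bounded cochain. Exactness at the other terms is immediate.

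With coefficients in a $\Q$-vector space, the Mac Lane cohomology of a ring is the Hochschild cohomology of its rationalization, see \cite[Ch.~13]{Lo}. Since $\K$ is separable over $\Q$, the complex $C^*(\cO,\K_\R)$ has no cohomology in positive degrees. Every $0$-cochain is bounded, so the last map is surjective on $H^0$. The long exact sequence gives the result.
\endproof

By \cite{FP}, the group $\HML^{2n}(\Z,\Z)$ is $\Z/n$ for $n\geq1$, and the odd groups vanish. Hence, for $n\geq1$,
$$\HML_b^{2n}(\Z,\Z)\cong\Z/n\oplus\R\,h^n,\qquad\HML_b^{2n-1}(\Z,\Z)=0 .$$
Each prime $p$ contributes $\Z_p/n$, and the archimedean place contributes the line spanned by the $n$-th power of the entropy.

\section{Further directions and open questions}

We end with three questions that the results above leave open.

\subsection{The circle action}

At a finite prime, topological Hochschild homology carries a circle action, and its Tate construction recovers both the Witt ring and the local zeta factors \cite{He}. At an archimedean place, Deninger \cite{De} obtains the $\Gamma$-factors as regularized determinants on modules over a polynomial ring in one variable. It would be interesting to construct a cyclic version of the bounded theory, and to decide whether the ring $\C[h]$ is related to Deninger's.

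\subsection{Zero temperature}

The ring $W$ describes the thermodynamic semirings in a formal neighborhood of a positive temperature. Our methods use additive cancellation and do not reach the tropical semifield at $T=0$. We do not know a cohomology theory for idempotent semirings that receives the limit of the entropy class.

\subsection{Nonarchimedean norms}

Definition \ref{boundedDef} applies equally to $\C_p$ with its $p$-adic norm. Periodicity holds for the topological Hochschild homology of its ring of integers, after $p$-completion \cite{BMS}, and Fontaine's ring $B_{\rm dR}^+$ is the universal thickening of $\C_p$ \cite{Col}. We expect analogs of Theorems \ref{periodThm} and \ref{baseThm} in that setting, with $B_{\rm dR}^+$ in place of $W$. A different proof is needed, since invariant means are not available with $p$-adic coefficients.

\begin{thebibliography}{99}

\bibitem{AB} L.~Avramov, R.-O.~Buchweitz, {\em Homological algebra modulo a regular sequence with special attention to codimension two}, J. Algebra 230 (2000), 24--67.

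\bibitem{BB} P.~Baudot, D.~Bennequin, {\em The homological nature of entropy}, Entropy 17 (2015), 3253--3318.

\bibitem{BD} H.-J.~Baues, W.~Dreckmann, {\em The cohomology of homotopy categories and the general linear group}, K-Theory 3 (1989), 307--338.

\bibitem{BL} J.~Bergh, J.~L\"ofstr\"om, {\em Interpolation spaces. An introduction}, Springer, 1976.

\bibitem{BMS} B.~Bhatt, M.~Morrow, P.~Scholze, {\em Topological Hochschild homology and integral $p$-adic Hodge theory}, Publ. Math. IH\'ES 129 (2019), 199--310.

\bibitem{Bo} M.~B\"okstedt, {\em The topological Hochschild homology of $\Z$ and $\Z/p$}, preprint, Bielefeld, 1985.

\bibitem{Br} L.~Breen, {\em Extensions du groupe additif}, Publ. Math. IH\'ES 48 (1978), 39--125.

\bibitem{Ca} J.-L.~Cathelineau, {\em Sur l'homologie de ${\rm SL}_2$ \`a coefficients dans l'action adjointe}, Math. Scand. 63 (1988), 51--86.

\bibitem{Col} P.~Colmez, {\em Une caract\'erisation de ${\mathbb B}_{\rm dR}^+$ et $\cO{\mathbb B}_{\rm dR}^+$}, arXiv:2509.12425.

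\bibitem{Co} A.~Connes, {\em The Witt construction in characteristic one and quantization}, arXiv:1009.1769.

\bibitem{CC1} A.~Connes, C.~Consani, {\em Characteristic one, entropy and the absolute point}, arXiv:0911.3537.

\bibitem{CC2} A.~Connes, C.~Consani, {\em The universal thickening of the field of real numbers}, arXiv:1202.4377.

\bibitem{CC3} A.~Connes, C.~Consani, {\em Cyclic and pericyclic coefficients: from local $\F_1$-points to Fontaine theory and topological cyclic homology}, arXiv:2612.29718.

\bibitem{De} C.~Deninger, {\em On the $\Gamma$-factors attached to motives}, Invent. Math. 104 (1991), 245--261.

\bibitem{FLS} V.~Franjou, J.~Lannes, L.~Schwartz, {\em Autour de la cohomologie de Mac Lane des corps finis}, Invent. Math. 115 (1994), 513--538.

\bibitem{FP} V.~Franjou, T.~Pirashvili, {\em On the Mac Lane cohomology for the ring of integers}, Topology 37 (1998), 109--114.

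\bibitem{He} L.~Hesselholt, {\em Topological Hochschild homology and the Hasse--Weil zeta function}, Contemp. Math. 708 (2018), 157--180.

\bibitem{Hy} D.~H.~Hyers, {\em On the stability of the linear functional equation}, Proc. Nat. Acad. Sci. USA 27 (1941), 222--224.

\bibitem{IK} M.~S.~Im, M.~Khovanov, {\em Entropy, cocycles, and their diagrammatics}, arXiv:2409.08462.

\bibitem{JP} M.~Jibladze, T.~Pirashvili, {\em Cohomology of algebraic theories}, J. Algebra 137 (1991), 253--296.

\bibitem{Jo} B.~E.~Johnson, {\em Cohomology in Banach algebras}, Mem. Amer. Math. Soc. 127, 1972.

\bibitem{KP} N.~J.~Kalton, N.~T.~Peck, {\em Twisted sums of sequence spaces and the three space problem}, Trans. Amer. Math. Soc. 255 (1979), 1--30.

\bibitem{Ko} M.~Kontsevich, {\em The $1\frac12$-logarithm}, appendix to Ph.~Elbaz-Vincent, H.~Gangl, {\em On poly(ana)logs I}, Compositio Math. 130 (2002), 161--214.

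\bibitem{Le} T.~Leinster, {\em Entropy modulo a prime}, arXiv:1903.06961.

\bibitem{Lo} J.-L.~Loday, {\em Cyclic homology}, second edition, Springer, 1998.

\bibitem{MT} M.~Marcolli, R.~Thorngren, {\em Thermodynamic semirings}, arXiv:1108.2874.

\bibitem{PW} T.~Pirashvili, F.~Waldhausen, {\em Mac Lane homology and topological Hochschild homology}, J. Pure Appl. Algebra 82 (1992), 81--98.

\bibitem{Ri} M.~Ribe, {\em Examples for the nonlocally convex three space problem}, Proc. Amer. Math. Soc. 73 (1979), 351--355.

\bibitem{Sch} P.~Scholze, {\em Lectures on analytic geometry} (joint work with D.~Clausen), arXiv:2605.03655.

\end{thebibliography}

\end{document}
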